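\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Generalized Shortest Path Kernel on Planar Graphs: A Quadratic Lower Bound under the Orthogonal Vectors Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The generalized shortest path kernel of Hermansson, Johansson and Watanabe refines the shortest path kernel by recording how many shortest paths join each pair of nodes. It was proposed as a refinement that costs no extra time. We show that, under the Orthogonal Vectors Hypothesis, the two kernels have different complexity on unweighted planar graphs. Under this hypothesis, merely deciding whether two $n$-node graphs have the same generalized feature vector requires time $n^{2-o(1)}$, even for bipartite planar graphs of maximum degree three and polylogarithmic diameter. The exponent is optimal. In contrast, we compute the shortest path kernel in near-linear time on these graphs, and in randomized strongly subquadratic time on all unweighted planar graphs. The lower bound rests on a construction that places an arbitrary low-rank integer matrix among the shortest path counts of a planar graph. It also gives a conditional quadratic lower bound for high-precision betweenness centrality in planar graphs.
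\end{abstract}

\section{Introduction}

The choice of a graph kernel depends on what it can distinguish and on how long it takes to compute. The \emph{shortest path} (SP) kernel~\cite{BK} compares the distances between node pairs. Hermansson, Johansson and Watanabe~\cite{HJW} introduced the \emph{generalized shortest path} (GSP) kernel, which also compares the numbers of shortest paths, and found it more accurate at recognizing clusters. They stress that the extra information is free, because a search from every node produces the counts along with the distances.

That argument concerns one algorithm, and we ask whether it extends to faster ones. On general sparse graphs there is little room for improvement, as even the diameter is conditionally hard to find in subquadratic time~\cite{RV}. Planar graphs are different. Cabello~\cite{Cab1,Cab2} gave strongly subquadratic algorithms for their diameter, the sum of distances, the number of pairs within one given distance, and the sum of inverse distances. The unweighted diameter now takes time $\tO(n^{8/5})$~\cite{FMW}. Moreover, a kernel can often be evaluated without writing down its feature vectors~\cite{KNMKM}, so a long feature vector is not in itself an obstacle.

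Few quadratic lower bounds are known for planar graphs. The closest to ours are by Abboud, Cohen-Addad and Klein~\cite{ACK}, for weighted cut problems and for closest pairs among given sets of nodes. For counting shortest paths in planar graphs, Bar-Natan et al.~\cite{BCGMW} proved lower bounds on label sizes and on dynamic data structures. We know of no earlier quadratic time bound for a static planar problem with a single output defined by these counts.

In this paper we prove such a bound under the Orthogonal Vectors Hypothesis (OVH). Testing two planar graphs for equality of their GSP features needs time $n^{2-o(1)}$, even if the degree is three and the diameter is polylogarithmic. The bound therefore covers every strictly positive definite choice of base kernel. It also covers the normalization and the fixed-width binning of~\cite{HJW}. For the exact value of the standard GSP kernel, a weaker hypothesis than OVH suffices. The same construction shows that betweenness centrality, to polylogarithmically many bits, is OVH-hard in planar graphs. Earlier bounds for that problem concern sparse or bounded-degree graphs without planarity~\cite{BCH,DE}.

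We then give algorithms that turn the lower bound into a separation. The whole distance histogram, and with it the SP kernel, takes near-linear time on our hard graphs and randomized strongly subquadratic time on every unweighted planar graph. We have not found the second statement in the literature; an analogue for bounded treewidth is in~\cite{GL}. We also show that the lower bound needs high precision, since the normalized GSP kernel of planar graphs can be estimated to constant additive error in time $\tO(n^{3/2})$.

Section~\ref{sec:prelim} fixes notation and recalls two known tools, and Sect.~\ref{sec:kernels} defines the kernels. The hard graphs are built in Sect.~\ref{sec:model}. Section~\ref{sec:analysis} proves the lower and upper bounds, and Sect.~\ref{sec:concl} lists open questions.

\section{Preliminaries}
\label{sec:prelim}

Graphs are simple, connected, undirected and unweighted unless we say otherwise. We write $d(u,v)$ for the distance between two nodes and $\sigma(u,v)$ for the number of shortest paths between them. Let $n_d$ be the number of unordered pairs at distance $d\ge1$, and let $n_{d,x}$ be the number of those with $\sigma=x$. As in~\cite{HJW}, $[n_d]_d$ is the \emph{SPI feature vector} and $[n_{d,x}]_{d,x}$ is the \emph{GSPI feature vector}. \emph{Binning with width $\beta$} replaces each count $x$ by $\lceil x/\beta\rceil$.

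We write the GSPI feature vector, and its version for a fixed root $s$, as formal sums
\[
\phi(G)=\sum_{\{u,v\},\,u\ne v}[d(u,v),\sigma(u,v)],\qquad
\psi(G)=\sum_{v}[d(s,v),\sigma(s,v)].
\]
Symbols multiply by the rule $[d,x][d',x']=[d+d',xx']$, which describes paths through a cut node.

Let $\cP$ be the class of connected bipartite planar graphs with maximum degree at most three and diameter at most $\log^3n$, where $n$ is the number of nodes. Logarithms have base two, and $\tO$ hides powers of $\log n$. Algorithms run on a word RAM and may be randomized with bounded error.

In the \emph{Orthogonal Vectors} (OV) problem we are given $\bx_1,\dots,\bx_N$ and $\by_1,\dots,\by_N$ in $\{0,1\}^D$ and must decide whether $\ip{\bx_u}{\by_v}=0$ for some $u,v$. \emph{Integer OV} is the same problem for integer vectors. OVH~\cite{Wil,Chen} states that for every $\varepsilon>0$ there is a $c$ such that OV with $D=\lceil c\log N\rceil$ has no $O(N^{2-\varepsilon})$ time algorithm. We assume OVH directly. We do not use the 3SUM or APSP hypotheses, which are false~\cite{AV}, or the Strong Exponential Time Hypothesis, whose refutation has been reported (see~\cite{HC}). Our reductions themselves are unconditional.

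The algorithms use two known facts. The first underlies the distance pattern method of~\cite{LP,LW}.

\begin{lemma}
\label{lem:vc}
Fix nodes $v_1,\dots,v_\ell$, not necessarily distinct, of a planar graph with positive integer edge lengths, and fix integers $t_1,\dots,t_\ell$. As $u$ ranges over nodes and $\rho$ over integers, the set $\{i:d(u,v_i)+t_i\le\rho\}$ takes at most $(\ell+1)^4$ values.
\end{lemma}

\begin{proof}
Shift $\rho$ and all $t_i$ by one constant so that $t_i>0$. Subdivide the edges into unit edges and hang a path of length $t_i$ at $v_i$. Our sets become traces of balls on the ends of these paths. The balls of a planar graph, over all centers and radii, have VC dimension at most four~\cite{CEV,BT}. The Sauer--Shelah lemma gives the bound. \qed
\end{proof}

The second fact concerns \emph{separator hierarchies}. The first \emph{piece} is the whole node set. Each piece $W$ has a separator $S_W\subseteq W$, and the components of $G[W]-S_W$, each with at most $2|W|/3$ nodes, are pieces again. A planar graph has a hierarchy with separators of size $O(\sqrt n)$, computable in time $\tO(n)$~\cite{LT}. If its diameter is $\Delta$, a tree decomposition of width $O(\Delta)$ can be found in time $O(n\Delta)$~\cite{Epp}. Its centroid bags give a hierarchy with separators of size $O(\Delta)$ in time $\tO(n\Delta^{O(1)})$.

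\begin{lemma}[see \cite{BS,BCGMW}]
\label{lem:oracle}
Suppose a planar graph is given with a hierarchy whose separators have size at most $\tau$, and let $p$ be a prime with $O(\log n)$ bits. After $\tO(n\tau)$ preprocessing, $d(u,v)$ and $\sigma(u,v)\bmod p$ can be found in time $\tO(\tau)$.
\end{lemma}

\begin{proof}
Order each separator. From each $s\in S_W$, search $G[W]$ with the earlier nodes of $S_W$ deleted, and store the distances $d_s$ and the counts $\sigma_s$ modulo $p$. Any path meets the separator of the smallest piece containing it, and we charge it to its earliest node in that separator. Hence $d(u,v)$ is the minimum of $d_s(u)+d_s(v)$, and $\sigma(u,v)$ is the sum of $\sigma_s(u)\sigma_s(v)$ over the minimizers. Only $O(\tau\log n)$ searches reach any one node. \qed
\end{proof}

\section{The Two Kernels}
\label{sec:kernels}

The kernels $K_{\rm SPI}(G,H)$ and $K_{\rm GSPI}(G,H)$ are the inner products of the respective feature vectors.\footnote{The displayed formula in~\cite{HJW} sums over distances and counts separately. We follow the surrounding text, which compares both quantities for the same node pair and identifies the kernel with this inner product.} A \emph{normalized} kernel first scales both vectors to Euclidean length one. More generally, a base kernel $\kappa$ on pairs $(d,x)$ defines the GSP kernel
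\[
K_\kappa(G,H)=\sum_{d,x}\sum_{d',x'}n_{d,x}(G)\,n_{d',x'}(H)\,\kappa\bigl((d,x),(d',x')\bigr).
\]
Its \emph{kernel distance} is the square root of $K_\kappa(G,G)+K_\kappa(H,H)-2K_\kappa(G,H)$. If $\kappa$ is strictly positive definite, as the indicator and Gaussian kernels are, this distance is zero exactly when $\phi(G)=\phi(H)$.

\section{Planar Graph Construction}
\label{sec:model}

Without planarity, inner products are easy to express as path counts: join every vector to $k$ coordinate nodes. With planarity there is an obstruction. In a layered plane network with sources on one side and targets on the other, all minors of the matrix of path counts are nonnegative~\cite{Lin}. We therefore write the input as a small perturbation of such a matrix. We draw one network on each hemisphere of a sphere, perturb the two in opposite directions, and let the first-order terms cancel.

\begin{lemma}
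\label{lem:embed}
Let $N,k\ge2$ be powers of two and let $R\ge1$ be an integer. Put
\[
L=2k\log N+\lceil\log R\rceil+2,\qquad M=3\cdot2^{L-1}.
\]
Given $\bx_1,\dots,\bx_N,\by_1,\dots,\by_N\in\{-R,\dots,R\}^k$, one can build in time $NL^{O(1)}$ a connected bipartite planar graph $\Gamma$ with maximum degree three, $O(NkL)$ nodes, diameter $O(L)$ and treewidth $O(k)$. It has leaves $a_1,\dots,a_N,b_1,\dots,b_N$ and a node $s$ of degree two with the following properties.
\begin{enumerate}
\item[(a)] For all $u,v$ we have $d(a_u,b_v)=d(a_u,s)+d(s,b_v)=\Lambda$ and
\[
\sigma(a_u,b_v)=F_{uv}+2\ip{\bx_u}{\by_v}.
\]
Here $\Lambda$ and the matrix $F$ depend only on $N,k,R$. Each $F_{uv}$ is a positive multiple of $2M^2$ and is at most $2^{O(L)}$.
\item[(b)] If all the vectors have last coordinate zero, then the distances and shortest path counts from $s$ to the $a_u$ and $b_v$ do not depend on the vectors.
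\end{enumerate}
\end{lemma}

\noindent{\bf Remark.}~Take $k=2$, $R=N$, $\bx_u=(u,1)$ and $\by_v=(N,v)$. The $N^2$ counts in (a) are distinct modulo $2M^2$. So, unconditionally, a graph in $\cP$ can have $\Omega(n^2/\log^2n)$ nonzero GSPI features, although it has at most $\log^3n$ nonzero SPI features.

\begin{proof}
All graphs below are layered from left to right, with edges only between consecutive layers. If two nodes are joined by a path that always moves right, their shortest paths are exactly the paths of that kind, and these are the paths we count. A \emph{strip} is a layered graph drawn without crossings, with layers on vertical lines and straight edges, in which each node has at most two neighbors on either side.

\emph{Number gadget.} Let $2^L\le w<2^{L+1}$ have binary digits $1\omega_1\cdots\omega_L$. Join a source to $p_0$ and, below it, to $q_0$. For $i=1,\dots,L$, add a path $p_{i-1}p_i'p_i''p_i$. Below it add two internally disjoint paths of length two from $q_{i-1}$ to a node $q_i''$, and the edge $q_i''q_i$. If $\omega_i=1$, also add the edge $p_i''q_i$. The number of paths from the source to $q_i$ is twice the number to $q_{i-1}$, plus $\omega_i$. So $w$ paths reach the output $q_L$. This is a strip of length $3L+1$ with at most three nodes per layer. A similar gadget appears in~\cite{BCGMW}.

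\emph{Merge gadget.} Take layers of sizes $2k,2k-1,\dots,k$, and join node $j$ of each layer to nodes $j$ and $j+1$ of the previous one. This strip has $\binom{k}{i-j}$ paths from input $i$ to output $j$. Let $J$ be the $k\times k$ matrix with ones just below the diagonal and zeros elsewhere. The path count matrix of the first $k$ inputs is $C=(I+J)^k$, and that of the last $k$ inputs is $C^{\top}$. The inverse
\[
C^{-1}=\sum_{i=0}^{k-1}(-1)^i\binom{k-1+i}{i}J^i
\]
is an integer matrix whose absolute row and column sums are at most $\binom{2k-1}{k-1}\le4^k$.

\emph{Funnel.} Let $\bw_1,\dots,\bw_N$ be integer row vectors in $[2^L,2^{L+1})^k$. Stack $N$ complete binary trees with $k$ leaves each, roots on the left. Let the leaves of tree $u$ be the sources of number gadgets for the entries of $\bw_u$. The outputs form $N$ bundles of $k$ nodes. Merge adjacent bundles in pairs, using merge gadgets, for $\log N$ rounds. The result is a strip with $k$ outputs.

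The path counts from root $u$ to the outputs form the vector $\bw_uT_u$, where $T_u$ is a product of $\log N$ factors $C$ or $C^\top$ that does not depend on the $\bw$'s. For $\bx\in\{-R,\dots,R\}^k$, the vector $\bx T_u^{-1}$ is integral and its entries have absolute value at most $4^{k\log N}R\le2^{L-2}$. So
\[
\bw_u=M\one\pm\bx T_u^{-1}
\]
is an admissible choice. It gives the output vector $M\alpha_u\pm\bx$, where $\alpha_u=\one T_u$ has integer entries between $1$ and $2^{k\log N}$.

\emph{Two sheets.} A \emph{sheet} consists of a funnel and a mirrored funnel, with corresponding outputs joined by paths of length two. In the upper sheet choose output vectors $M\alpha_u+\bx_u$ on the left and $M\alpha_v+\by_v$ on the right. In the lower sheet choose $M\alpha_u-\bx_u$ and $M\alpha_v-\by_v$. Add a first layer of nodes $a_u$, each joined to the left root $u$ of both sheets. Add a last layer of nodes $b_v$ in the same way on the right.

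Each sheet, with these new nodes, is drawn in a rectangle that has the $a_u$ on its left side and the $b_v$ on its right side. Gluing the two rectangles along their boundaries gives a drawing on the sphere without crossings. A path from $a_u$ to $b_v$ that always moves right stays in one sheet, so the number of such paths is
\begin{multline*}
\ip{M\alpha_u+\bx_u}{M\alpha_v+\by_v}+\ip{M\alpha_u-\bx_u}{M\alpha_v-\by_v}\\
=2M^2\ip{\alpha_u}{\alpha_v}+2\ip{\bx_u}{\by_v}.
\end{multline*}
We set $F_{uv}=2M^2\ip{\alpha_u}{\alpha_v}$.

\emph{Degree three.} Replace every node by a short edge whose left end keeps the left neighbors and whose right end keeps the right neighbors. This preserves planarity, layering and path counts, and leaves maximum degree three. The resulting graph $\Gamma$ is bipartite because it is layered. The names $a_u$ and $b_v$ now refer to the outer ends of their edges, which are leaves. Let $s$ be the left end of the edge replacing the middle node of the $k$th joining path of the upper sheet. Then $\sigma(a_u,s)$ and $\sigma(s,b_v)$ are the last coordinates of $M\alpha_u+\bx_u$ and $M\alpha_v+\by_v$, which are positive. This proves (a) and (b).

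There are $O(NkL+Nk^2)=O(NkL)$ nodes and $O(L)$ layers. From every node we can move in one direction to some $a_u$ or $b_v$, and from there in one direction to $s$. So the diameter is $O(L)$.

For the treewidth, group the nodes of each layer by the merge gadget, or the tree with its number gadgets, to which they belong. Inputs of a merge gadget count as part of the preceding gadgets. The joining paths give one group per layer, and each node coming from an $a_u$ or $b_v$ is a group by itself. Unite corresponding groups of the two sheets. Each group has $O(k)$ nodes, and identifying each group to a point leaves a tree. Unions of adjacent groups are then the bags of a tree decomposition of width $O(k)$. \qed
\end{proof}

Let $A=\{a_1,\dots,a_N\}$ and $B=\{b_1,\dots,b_N\}$. Deleting leaves does not affect shortest paths between other nodes, so
\begin{equation}
\label{eq:chi}
\begin{split}
\chi(\Gamma)&:=\sum_{u,v}\bigl[\Lambda,\,F_{uv}+2\ip{\bx_u}{\by_v}\bigr]\\
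&=\phi(\Gamma)-\phi(\Gamma-A)-\phi(\Gamma-B)+\phi(\Gamma-A-B).
\end{split}
\end{equation}
When applying the lemma, we round $N$ and $k$ up to powers of two by repeating vectors and appending zeros.

\section{Analysis}
\label{sec:analysis}

We first prove the lower bounds and then give the algorithms. One algebraic lemma is postponed to Sect.~\ref{sec:switch}.

\subsection{Hardness of Comparing GSPI Feature Vectors}

\begin{theorem}
\label{thm:main}
Assume OVH, and fix $\varepsilon>0$ and an integer $\beta\ge1$. No $O(n^{2-\varepsilon})$ time algorithm decides whether two $n$-node graphs in $\cP$ have the same GSPI feature vector after binning with width $\beta$. This holds even if their SPI feature vectors are promised to be equal.
\end{theorem}

\noindent{\bf Remark.}~The case $\beta=1$ is the unbinned problem. The two graphs must agree exactly when there is no orthogonal pair. So we have to cancel the contributions of all non-orthogonal pairs, and also those of all pairs involving gadget nodes.

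\begin{proof}
We may assume $\varepsilon<1$. Take an OV instance of dimension $D=\lceil c\log N\rceil$, for any constant $c$. Lemma~\ref{lem:switch} below, with $\delta=\varepsilon/(4c)$, provides a Laurent polynomial
\[
Q(X,Y)=\sum_{j=1}^{m}e_jX^{\lambda_j}Y^{\mu_j},\qquad e_j\in\{-1,1\},
\]
with $m=O(N^{\varepsilon/4})$ and $|\lambda_j|,|\mu_j|=O(D^2)$, such that
\begin{equation}
\label{eq:Q}
Q(z^t,z)\equiv0\quad(t=1,\dots,D),\qquad Q(1,z)\not\equiv0.
\end{equation}
In particular $\sum_je_j=Q(1,1)=0$.

For each $j$, let $\Gamma_j$ be the graph of Lemma~\ref{lem:embed} for the vectors
\begin{equation}
\label{eq:vectors}
(\beta\lambda_j\bx_u,\ \beta\mu_j,\ 0,\dots,0),\qquad(\by_v,\ 1,\ 0,\dots,0).
\end{equation}
We use the same $R=O(D^2)$ and the same $k=O(D)$, with $k\ge D+2$, for all $j$. With $t_{uv}=\ip{\bx_u}{\by_v}\in\{0,\dots,D\}$ we get
\[
\chi(\Gamma_j)=\sum_{u,v}\bigl[\Lambda,\,F_{uv}+2\beta(\lambda_jt_{uv}+\mu_j)\bigr].
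\]

Root $\Gamma_j$ at $s$ and write $\psi(\Gamma_j)=\psi_j+\psi_A+\psi_B$, where the last two terms come from $A$ and $B$. By Lemma~\ref{lem:embed}(b), these two terms do not depend on $j$. Form $U_j^{+}$ from disjoint copies of $\Gamma_j$ and $\Gamma_j-A-B$ by joining both copies of $s$ to a new root. Form $U_j^{-}$ in the same way from $\Gamma_j-A$ and $\Gamma_j-B$. Then
\begin{equation}
\label{eq:rooted}
\psi(U_j^+)=\psi(U_j^-)=[0,1]+[1,1](2\psi_j+\psi_A+\psi_B).
\end{equation}
Using (\ref{eq:chi}) for pairs within one copy, and the product rule for pairs in different copies, we obtain
\begin{align}
\phi(U_j^+)-\phi(U_j^-)
&=\chi(\Gamma_j)+[2,1]\bigl((\psi_j+\psi_A+\psi_B)\psi_j-(\psi_j+\psi_A)(\psi_j+\psi_B)\bigr)\nonumber\\
&=\chi(\Gamma_j)-[2,1]\psi_A\psi_B.\label{eq:diff}
\end{align}

Take a binary tree with $m$ leaves and depth $O(\log m)$. To obtain $G$, identify leaf $j$ with the root of $U_j^+$ if $e_j=1$ and with the root of $U_j^-$ otherwise. To obtain $H$, make the opposite choice at every leaf.

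All these attachments are at cut nodes, so $G$ and $H$ are planar and bipartite. They are connected and have maximum degree three. Since $L=O(\log^2N)$, they have diameter $O(\log^2N)$ and the same number $n$ of nodes, with
\[
N\le n=O(N^{1+\varepsilon/4}\log^3N).
\]
So both lie in $\cP$ for large $N$.

The total contribution of pairs that do not lie in a single $U_j^\pm$ is determined by the tree and the sums $\psi(U_j^\pm)$. By (\ref{eq:rooted}) it is the same in $G$ and $H$. From (\ref{eq:diff}) and $\sum_je_j=0$ we conclude that
\[
\phi(G)-\phi(H)=\sum_je_j\chi(\Gamma_j).
\]
Every term has distance $\Lambda$ and the coefficients sum to zero, so the SPI feature vectors agree.

Now bin the counts, and represent bin number $i$ at distance $\Lambda$ by $z^i$. The difference of the binned vectors becomes
\[
\sum_{u,v}z^{\lceil F_{uv}/\beta\rceil}\,Q(z^{2t_{uv}},z^2)
=Q(1,z^2)\sum_{(u,v):\,t_{uv}=0}z^{\lceil F_{uv}/\beta\rceil},
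\]
by (\ref{eq:Q}). The ring $\mathbb{Z}[z,z^{-1}]$ has no zero divisors. Hence the difference is zero if and only if there is no orthogonal pair.

The graphs are built in time $\tO(N^{1+\varepsilon/4})$. An $O(n^{2-\varepsilon})$ time algorithm would thus solve OV in time $\tO(N^{(1+\varepsilon/4)(2-\varepsilon)})=O(N^{2-\varepsilon/2})$ for every $c$, contradicting OVH. \qed
\end{proof}

\begin{corollary}
\label{cor:kernel}
Assume OVH and let $\varepsilon>0$. None of the following can be computed in time $O(n^{2-\varepsilon})$ for pairs of $n$-node graphs in $\cP$:
\begin{enumerate}
\item[(a)] the GSPI kernel;
\item[(b)] the normalized GSPI kernel, to additive error $n^{-8}$;
\item[(c)] the kernel distance of $K_\kappa$, to any finite multiplicative factor, for any fixed strictly positive definite $\kappa$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $f=\phi(G)$ and $g=\phi(H)$. Three kernel values determine $\|f-g\|^2$, and a multiplicative approximation tells whether a distance is zero. This gives (a) and (c). The integer vectors $f$ and $g$ are nonnegative with coordinate sum $\binom n2$. If they differ, they are not parallel, so $\|f\|^2\|g\|^2-\ip fg^2\ge1$. The normalized kernel is then at most $1-1/(2\|f\|^2\|g\|^2)\le1-8n^{-8}$. If $f=g$, it equals $1$. This gives (b). \qed
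\end{proof}

\subsection{A Weaker Hypothesis and Smaller Treewidth}

For the exact value of the GSPI kernel we can start from Integer OV, with no bound on the range of the inner products.

\begin{theorem}
\label{thm:integer}
Integer OV for $N$ vectors in $\{-R,\dots,R\}^k$ reduces, in time $N(k+\log N+\log R)^{O(1)}$, to $16$ evaluations of $K_{\rm GSPI}$. The graphs are bipartite and planar, with maximum degree three, treewidth $O(k)$ and $O(Nk(k\log N+\log R))$ nodes.
\end{theorem}

\noindent{\bf Remark.}~An $O(n^{2-\varepsilon})$ time algorithm for planar graphs, with $0<\varepsilon<1$, would therefore solve Integer OV in time $N^{2-\varepsilon+o(1)}$ whenever the dimension and the bit length are $N^{o(1)}$. This is more than a failure of OVH is known to imply. For small dimension, Saha, Xu and Ye~\cite{SXY}, improving on Chen~\cite{Chen}, proved under OVH that Integer OV with $O(\log N)$-bit entries needs time $N^{2-o(1)}$ in every efficiently constructible dimension $k(N)=\omega(1)$. For every such nondecreasing function with $k(N)\le\log N$, OVH thus implies that the kernel needs time $n^{2-o(1)}$ on graphs in $\cP$ of treewidth $O(k(n))$.

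\begin{proof}
Let $\Gamma$ be the graph of Lemma~\ref{lem:embed} for the given vectors, and let $\Gamma_0$ be the graph for zero vectors with the same $N,k,R$. By (\ref{eq:chi}), the inner product of $\chi(\Gamma)$ and $\chi(\Gamma_0)$ is a signed sum of $16$ kernel values. It counts the quadruples $(u,v,u',v')$ with
\[
F_{uv}+2\ip{\bx_u}{\by_v}=F_{u'v'}.
\]
An orthogonal pair gives such a quadruple with $(u',v')=(u,v)$. Conversely, the equation implies that $M^2$ divides $\ip{\bx_u}{\by_v}$. Since $|\ip{\bx_u}{\by_v}|\le kR^2<M^2$, the inner product is zero. \qed
\end{proof}

\subsection{Betweenness Centrality}

The \emph{betweenness} of a node $s$ is the sum, over all pairs of other nodes, of the fraction of their shortest paths that pass through $s$.

\begin{theorem}
\label{thm:bc}
Assume OVH and let $\varepsilon>0$. No $O(n^{2-\varepsilon})$ time algorithm computes the betweenness of a given node of a graph in $\cP$ to additive error $2^{-\log^4n}$.
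\end{theorem}

\begin{proof}
Take an OV instance with $D=O(\log N)$ and expand
\[
\prod_{i=1}^D(X-Y^i)=\sum_jc_jX^{\lambda_j}Y^{\mu_j}.
\]
There are $O(D^3)$ terms, the exponents are nonnegative and at most $D^2$, and $\sum_j|c_j|\le2^D$. Build $\Gamma_j$ from (\ref{eq:vectors}) with $\beta=1$. The alternating sum of the betweenness of $s$ over the four graphs in (\ref{eq:chi}) is
\[
Z_j=\sum_{u,v}\frac{\gamma_{uv}}{F_{uv}+2(\lambda_jt_{uv}+\mu_j)},
\]
where $\gamma_{uv}=\sigma(a_u,s)\sigma(s,b_v)\ge1$ does not depend on $j$. Therefore
\[
\sum_jc_jZ_j=\sum_{u,v}\gamma_{uv}\int_0^1z^{F_{uv}-1}\prod_{i=1}^D(z^{2t_{uv}}-z^{2i})\,dz.
\]
The integral is zero if $t_{uv}\ge1$. If $t_{uv}=0$, it is at least
\[
\int_0^1z^{F_{uv}-1}(1-z)^D\,dz\ge(F_{uv}+D)^{-D-1}\ge2^{-O(\log^3N)}.
\]
The assumed algorithm gives the sum with error at most $4\cdot2^D\cdot2^{-\log^4N}$, which decides the instance for large $N$. It is called polylogarithmically many times, including repetitions to reduce its failure probability, on graphs with $\tO(N)$ nodes. This contradicts OVH. \qed
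\end{proof}

\subsection{Fast Computation of SPI Feature Vectors}

\begin{theorem}
\label{thm:sp}
The SPI feature vector of an $n$-node planar graph of diameter $\Delta$ can be computed exactly
\begin{enumerate}
\item[(a)] in deterministic time $\tO(n\Delta^{O(1)})$, which is $\tO(n)$ on $\cP$;
\item[(b)] with high probability in time $\tO(n^{2-1/1612})$, for any $\Delta$.
\end{enumerate}
The same bounds hold for the SPI kernel.
\end{theorem}

\noindent{\bf Remark.}~Part (a) and the short distances in part (b) are routine uses of distance patterns~\cite{LP,LW}. Long distances need a further argument, because one pattern can occur at many different distances. We have not optimized the exponent.

\begin{proof}
(a) Take a hierarchy with separators of size $O(\Delta)$. We count each pair of nodes in the smallest piece $W$ that contains both. Treat the nodes of $S_W$ as singleton components, so that the pairs to count are those in different components. Let $Z$ be the union of the separators of all pieces containing $W$, including $W$ itself. Then $|Z|=O(\Delta\log n)$, and every path between such a pair meets $Z$. The distance of the pair is therefore determined by the two vectors of distances to $Z$.

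These vectors are computed with Lemma~\ref{lem:oracle}. Apply Lemma~\ref{lem:vc} to all pairs $(v,t)$ with $v\in Z$ and $0\le t\le\Delta$, and to $\rho=\Delta$. It shows that only $(\Delta\log n)^{O(1)}$ different vectors occur. For every two vectors, we count the node pairs of $W$ having these vectors and subtract those within one component. This takes time $|W|(\Delta\log n)^{O(1)}$, and the sizes of the pieces sum to $O(n\log n)$.

\smallskip
(b) Put $g=\lceil n^{1/124}\rceil$ and $\theta=n/g$, and assume that $n$ is large. We find $n_d$ for $d\le\theta$ and for $d>\theta$ in two separate runs. Both begin with the following steps, with different values of $r$.

\emph{Clusters and patterns.} In time $\tO(n)$, partition the edges into $O(n/r)$ regions, each with at most $r$ nodes, of which $O(\sqrt r)$ are boundary nodes shared with other regions~\cite{Fre}. Call the connected components of the regions \emph{clusters}. Each cluster $P$ has a nonempty set $\partial P$ of boundary nodes, so there are $O(n/\sqrt r)$ clusters. Fix $b_P\in\partial P$. Assign every node to one cluster containing it, let $P^\circ$ be the set assigned to $P$, and ignore clusters where it is empty. It suffices to add up the polynomials
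\[
f_{u,P}(z)=\sum_{v\in P^\circ}z^{d(u,v)}
\]
over all $u$ and $P$, since their sum is $n+2\sum_dn_dz^d$.

Search from every boundary node, in total time $O(n^2/\sqrt r)$. A path between two nodes of $P$ stays in $P$ or meets $\partial P$, so all terms with $u\in P$ can now be found in time $O(nr^2)$. The \emph{pattern} of $u\notin P$ is the vector $(d(u,b)-d(u,b_P))_{b\in\partial P}$. It determines $d(u,v)-d(u,b_P)$ for all $v\in P$, and its entries lie in $[-r,r]$. Apply Lemma~\ref{lem:vc} to the $O(r^{3/2})$ pairs $(b,t)$ with $b\in\partial P$ and $|t|\le r$, and to $\rho=d(u,b_P)$. It shows that each cluster has $O(r^6)$ patterns. Sorting the nodes by pattern, for all clusters, takes time $\tO(n^2/\sqrt r)$.

\emph{Distances at most $\theta$.} Take $r=\lceil g^{2/13}\rceil$. Only nodes with $d(u,b_P)\le\theta+r$ matter. Group them by their pattern and by $d(u,b_P)$. There are $O(r^6\theta)$ groups, and $f_{u,P}$ is constant on each. We spend $O(\sqrt r\,|P^\circ|)$ time per pattern and $O(|P^\circ|)$ time per group. The total is
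\[
\tO(n^2/\sqrt r+nr^6\theta)=\tO(n^2g^{-1/13}).
\]

\emph{Distances above $\theta$.} Take $r=g^{20}$. Only nodes with $d(u,b_P)>\theta-r$ matter, and we call them \emph{far}. They are at distance at least $\theta/2$ from all of $P$.

Give each edge the length $n^{10}$ plus an independent uniform element of $\{1,\dots,n^8\}$, and let $d^*$ be the resulting metric. Its shortest paths are also shortest for $d$. By the isolation lemma~\cite{MVV} they are all unique with high probability, and we call them \emph{canonical}. A random set $S$ of $\Theta(g\log n)$ nodes meets, with high probability, every canonical path with at least $\theta/2$ edges. Compute $d$ and $d^*$ from each $s\in S$.

Fix $P$. Let $E(u,s)$ be the set of $v\in P^\circ$ for which $s$ is the last node of $S$ on the canonical path from $u$ to $v$. Membership means that
\[
d^*(u,v)-d^*(s,v)\ge d^*(u,s)
\]
and that the canonical path from $s$ to $v$ has no other node of $S$. The second condition does not involve $u$, and the first is the complement of a condition in Lemma~\ref{lem:vc}. So, for fixed $s$, the sets $E(u,s)$ have at most $(\ell+1)^4$ traces on any $\ell$ nodes.

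For each pattern $\pi$ of a far node, choose a far representative $u_\pi$. The sets $E(u_\pi,s)$, $s\in S$, partition $P^\circ$. To place $v$, find the nodes $s$ that minimize $d^*(u_\pi,s)+d^*(s,v)$ and take the one nearest to $v$.

Sample $\ell=\Theta(g^2\log n)$ nodes of $P^\circ$ independently. Two sets that differ in more than $|P^\circ|/g^2$ nodes have the same trace on the sample with probability at most $(1-g^{-2})^\ell\le n^{-10}$. By a union bound we may assume that this happens for no two sets $E(u_\pi,s)$ in any cluster. For each $s$ and each trace that occurs, keep one set $E(u_\pi,s)$ with that trace as a \emph{model}. A cluster has $O(|S|\ell^4)=\tO(g^9)$ models. For each $E(u_\pi,s)$, list the at most $|P^\circ|/g^2$ nodes in which it differs from its model. Over all clusters, computing these sets and lists takes time $\tO(nr^6g^3)$.

If $u$ is far and has pattern $\pi$, then
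\[
f_{u,P}(z)=\sum_{s\in S}z^{\,d(u,b_P)-d(u_\pi,b_P)+d(u_\pi,s)}\sum_{v\in E(u_\pi,s)}z^{d(s,v)}.
\]
Replace each $E(u_\pi,s)$ by its model, and correct the error one monomial at a time using the lists. The corrections cost $O(|S||P^\circ|/g^2)$ for each $u$ and $P$, and $\tO(n^2/g)$ in total. For each model, add up the outer monomials of all terms that use it, and multiply by its inner polynomial with one fast Fourier transform. All exponents have absolute value $O(n)$, so this costs $\tO(ng^9)$ per cluster. The run takes time
\[
\tO\bigl(n^2/g+n^2g^9/\sqrt r+nr^6g^3\bigr)=\tO(n^2/g).
\]

We keep the coefficients of degree at most $\theta$ from the first run and the others from the second. The first run dominates, with time $\tO(n^{2-1/1612})$. \qed
\end{proof}

\subsection{Limits of the Lower Bound}

Two standard techniques, fingerprinting and collision counting~\cite{Batu}, show that the exponent in Corollary~\ref{cor:kernel} is optimal and that its part (b) does not extend to constant error.

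\begin{proposition}
For planar graphs with at most $n$ nodes, a randomized algorithm computes the GSPI kernel in time $\tO(n^2)$. For $0<\eta<1$, another estimates the normalized GSPI kernel to additive error $\eta$ in time $\tO(n^{3/2}/\eta^2)$.
\end{proposition}

\begin{proof}
A shortest path between two given nodes is determined by its node set, so all counts are at most $2^n$. The $O(n^4)$ nonzero differences of counts have $O(n^5)$ prime factors in total. Hence a random prime $p\le n^{10}$ keeps distinct counts distinct with high probability. Searching from every node modulo $p$ and sorting the results proves the first claim.

Let $f$ and $g$ be the distributions of $(d,\sigma)$ for a uniformly random pair of distinct nodes in the two graphs. Adjacent pairs all have the feature $(1,1)$, so connectivity gives $\|f\|,\|g\|\ge2/n$. Draw $\ell$ independent samples from each distribution, at cost $\tO(\sqrt n)$ per sample by Lemma~\ref{lem:oracle}. The fraction of the $\ell^2$ sample pairs that agree has mean $\ip fg$ and variance at most
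\[
\frac{\ip fg}{\ell^2}+\frac{\sum_i(f_i^2g_i+f_ig_i^2)}{\ell}
\le\|f\|^2\|g\|^2\Bigl(\frac{n^2}{4\ell^2}+\frac n\ell\Bigr).
\]
Take $\ell$ to be a large multiple of $n/\eta^2$. By Chebyshev's inequality, the error is at most $\eta\|f\|\|g\|/10$ with probability at least $0.9$. Estimating $\ip ff$ and $\ip gg$ in the same way gives $\ip fg/(\|f\|\|g\|)$ to within $\eta$. \qed
\end{proof}

\subsection{Small Switching Polynomials}
\label{sec:switch}

It remains to construct the polynomial used in Theorem~\ref{thm:main}. The product $\prod_{t=1}^D(X-Y^t)$ satisfies (\ref{eq:Q}), but expands into $2^D$ signed monomials, which is too many. Polynomials of this kind correspond to switching components in discrete tomography, where small ones are obtained by the pigeonhole principle~\cite{MPS,AL}. We use that idea on a block of constant size and multiply sheared copies. This makes the construction efficient and keeps the value at $t=0$ nonzero.

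\begin{lemma}
\label{lem:switch}
Fix $\delta>0$. Given $D\ge1$, one can compute in time $2^{\delta D}D^{O(1)}$ a Laurent polynomial $Q$ satisfying (\ref{eq:Q}). It is given as a sum of $O(2^{\delta D})$ monomials, possibly repeated, with coefficients $\pm1$ and exponents of absolute value $O(D^2)$.
\end{lemma}

\begin{proof}
Choose a constant integer $\ell$ so large that, with $\nu=\ell^3$,
\[
\ell(\ell+1)\log(\nu+1)<\nu\qquad\text{and}\qquad6\log\ell\le\delta\ell.
\]
There are $2^{\nu^2}$ polynomials $P(X,Y)$ with coefficients in $\{0,1\}$ and degree below $\nu$ in each variable. For $1\le t\le\ell$, the polynomial $P(z^t,z)$ has degree below $(\ell+1)\nu$ and coefficients in $\{0,\dots,\nu\}$. So the list of these $\ell$ specializations takes at most $(\nu+1)^{\ell(\ell+1)\nu}<2^{\nu^2}$ values. Two different polynomials share a list, and exhaustive search finds them in constant time.

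Their difference $Q_0$ is nonzero and has at most $\ell^6$ terms, with coefficients $\pm1$. It satisfies $Q_0(z^t,z)\equiv0$ for $1\le t\le\ell$. For $t\le-\nu$, distinct monomials of $Q_0$ specialize to distinct powers of $z$, so $Q_0(z^t,z)\not\equiv0$. Define
\[
Q(X,Y)=\prod_{i=1}^{\nu}(X-Y^i)\;\prod_{i=0}^{\lceil D/\ell\rceil-1}Q_0\bigl(XY^{-\nu-i\ell},Y\bigr).
\]
Substitute $(X,Y)=(z^t,z)$. The first product vanishes for $1\le t\le\nu$. Factor $i$ of the second becomes $Q_0(z^{t-\nu-i\ell},z)$ and vanishes for $\nu+i\ell<t\le\nu+(i+1)\ell$. These ranges cover $1,\dots,D$. At $t=0$ no factor vanishes, so (\ref{eq:Q}) holds.

Expanding gives at most $2^\nu\ell^{6\lceil D/\ell\rceil}=O(2^{\delta D})$ signed monomials. There are $O(D)$ factors, each with exponents of absolute value $O(D)$. \qed
\end{proof}

\section{Conclusions and Future Work}
\label{sec:concl}

Shortest path counts are a by-product of searching from every node, but on planar graphs the SP kernel does not need that search. Under OVH the GSP kernel cannot be computed polynomially faster than the search, and neither can equality of its feature vectors be tested. On planar graphs of polylogarithmic diameter, the gap is between near-linear and essentially quadratic time. These are worst-case statements and do not affect the classification results of~\cite{HJW} on random graphs.

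Our graphs have counts with $\Theta(\log^2n)$ bits in Theorem~\ref{thm:main}, and the input is stored in the low-order bits. We do not know whether the planar problem stays hard when counts are polynomially bounded, or when the bins grow geometrically. It also remains to find the best exponent for the SP kernel on all planar graphs, and the precision at which estimating the normalized GSPI kernel starts to require quadratic time.

\end{document}
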